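\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{theoremA}{Theorem}
\renewcommand{\thetheoremA}{\Alph{theoremA}}

\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Gsf}{\mathsf{G}}
\newcommand{\Esf}{\mathsf{E}}
\newcommand{\Xsf}{\mathsf{X}}
\newcommand{\Ysf}{\mathsf{Y}}
\newcommand{\Zsf}{\mathsf{Z}}
\newcommand{\xsf}{\mathsf{x}}
\newcommand{\ysf}{\mathsf{y}}
\newcommand{\zsf}{\mathsf{z}}
\newcommand{\wsf}{\mathsf{w}}
\DeclareMathOperator{\aut}{Aut}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Shapes and Norms via the Gibbs Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
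\maketitle

\begin{abstract}
  Matveev~\cite{Mat26} proved that the shape function of a pair of
  random variables uniformly supported on a homogeneous
  (edge-transitive) bipartite graph is the logarithm of a Lebesgue
  norm of the incidence form of the graph. We give a short
  self-contained proof, which treats all exponents in $[1,\infty]$ at
  once. It uses the Gibbs inequality and one random automorphism, and
  involves no tensor powers or asymptotic estimates. The argument
  extends to tuples of any length that are uniform on a homogeneous
  support. We also show that homogeneity cannot be weakened to
  biregularity, and give a direct entropic proof of the composition
  inequality for shapes.
\end{abstract}

\section{Shape function, incidence norms and random edges}
\label{s:intro}
For a pair $(X,Y)$ of finite-valued random variables, Matveev and
Romashchenko~\cite{MR26} define the \emph{shape function}
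\[
  \Scal(X,Y)(\alpha,\beta)
  :=
  \sup_{W}\bigl\{\alpha H(X|W)+\beta H(Y|W)-I(X:Y|W)\bigr\}.
\]
Here $\alpha,\beta\in[0,1]$, and $W$ runs over the finite-valued
variables jointly distributed with the pair. For a finite bipartite
graph $\Gsf=(\Xsf\sqcup\Ysf,\Esf)$, the \emph{incidence form} $M$ on
$\Rbb^{\Xsf}\times\Rbb^{\Ysf}$ and its norms are given by
\[
  \phi M\psi:=\sum_{(\xsf,\ysf)\in\Esf}\phi(\xsf)\psi(\ysf),
  \qquad
  \|M\|_{p,q}:=\max_{\|\phi\|_{p}=\|\psi\|_{q}=1}|\phi M\psi|.
\]
The graph is \emph{homogeneous} if its part-preserving automorphisms
act transitively on $\Esf$. The purpose of this article is to give a
simple proof of the main theorem of~\cite{Mat26}.

\begin{theoremA}[Matveev]\label{p:main}
  Suppose that $(X,Y)$ is uniformly distributed on the edges of a
  homogeneous bipartite graph $\Gsf$ whose incidence form is $M$. Let
  $\alpha,\beta\in[0,1]$ and define $p,q\in[1,\infty]$ by
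  $1/p=1-\alpha$, $1/q=1-\beta$. Then
  \[
    \Scal(X,Y)(\alpha,\beta)=\log\|M\|_{p,q}.
  \]
\end{theoremA}

The proof in~\cite{Mat26}, the only one known to us, compares both
sides with sizes of subgraphs in high powers of $\Gsf$. For
$\alpha+\beta<1$ it needs additivity of the shape, multiplicativity
of the norm, the Tropical Asymptotic Equipartition Property, and a
construction of almost extremal indicator vectors from Sanov's and
Pinsker's inequalities. The range $\alpha+\beta\geq1$ is treated
separately, by Riesz--Thorin interpolation.

All of these steps can be dropped if one works with arbitrary
distributions on the edges of $\Gsf$ in place of subgraphs. Given
non-negative extremal vectors $\phi,\psi$ for $M$, choose an edge with
probability proportional to $\phi(\xsf)\psi(\ysf)$ and move it by a
random automorphism $W$. The resulting edge is uniform, and $W$
attains the supremum in the definition of the shape. Conversely, the
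conditional marginals of any extension, raised to the powers $1/p$ and
$1/q$, are test vectors for the norm.

Both ingredients are known. The passage between test vectors and
distributions is the finite case of the duality between
Brascamp--Lieb inequalities and subadditivity of entropy, due to
Carlen and Cordero-Erausquin~\cite[Section~2]{CC09}. Versions of it
appear for matrix norms in the study of spin systems,
see~\cite{GSV15} and~\cite[Section~3]{LLWY26}, and for hypergraph
Lagrangians in~\cite{CY24}. Related suprema over an auxiliary variable
are compared with hypercontractivity and Brascamp--Lieb constants
in~\cite{Nai14,LCCV16}. Building an auxiliary variable from a symmetry
group is a classical device, see for instance~\cite{WW75}, and
\cite[Section~4.3]{Mat26} applies it to the uniform distribution on a
subgraph. Our contribution is to apply it to the weighted distribution
above, which makes the asymptotic part of the argument unnecessary. The
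proof of Theorem~\ref{p:main} below assumes no result from these works.

Section~\ref{s:prelim} fixes notation. Section~\ref{s:gibbs} proves
the one inequality that we need, and Section~\ref{s:main} deduces
Theorem~\ref{p:main} from it. Section~\ref{s:further} contains three
complements, two of which answer questions raised in~\cite{Mat26}.

\section{Notation and conventions}
\label{s:prelim}
\subsection{Random variables}
Alphabets are finite and logarithms are natural. We write $P_{Z}$ for
the distribution of $Z$, $\supp Z$ for its support, and $\Ebb$ for
expectation. An \emph{extension} of $(X,Y)$ is a triple whose first
two entries have the joint distribution of $(X,Y)$; it is written
$(X,Y,W)$. The pair conditioned on $W=\wsf$ is denoted by
$(X,Y|\wsf)$. We set $1/\infty:=0$, $0^{0}:=1$ and
$[n]:=\{0,\dots,n-1\}$.

\subsection{Graphs and random edges}
Graphs are finite and have at least one edge. The group of
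part-preserving automorphisms of $\Gsf=(\Xsf\sqcup\Ysf,\Esf)$ is
denoted by $\aut(\Gsf)$. A \emph{random edge} of $\Gsf$ is a pair
$(U,V)$ with values in $\Esf\subset\Xsf\times\Ysf$ and with an
arbitrary distribution. For fixed $p,q$ put
\[
  F(U,V):=H(UV)-\tfrac1p H(U)-\tfrac1q H(V),
\]
where $H(UV)$ is the joint entropy.

\subsection{Shape function}
Let $1/p=1-\alpha$ and $1/q=1-\beta$. Since
$I(X:Y|W)=H(X|W)+H(Y|W)-H(XY|W)$, the definition of the shape reads
\begin{equation}\label{eq:shape}
  \begin{aligned}
    \Scal(X,Y)(\alpha,\beta)
    &=\sup_{W}\bigl\{H(XY|W)-\tfrac1p H(X|W)-\tfrac1q H(Y|W)\bigr\}\\
    &=\sup_{W}\sum_{\wsf\in\supp W}P_{W}(\wsf)\,F(X,Y|\wsf).
  \end{aligned}
\end{equation}

\section{Entropy and Lebesgue norms}
\label{s:gibbs}
We use the classical Gibbs inequality in the following form.

\begin{lemma}\label{p:gibbs}
  Let $Z$ take values in a finite set $\Zsf$, and let
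  $f:\Zsf\to[0,\infty)$ be positive on $\supp Z$. Then for every
  $r\in[1,\infty]$
  \[
    \tfrac1r H(Z)+\Ebb\log f(Z)\leq\log\|f\|_{r}.
  \]
\end{lemma}

\subsection{Proof of Lemma~\ref{p:gibbs}}
For $r=\infty$ the claim follows from $f\leq\|f\|_{\infty}$. For
finite $r$, concavity of the logarithm gives
\[
  H(Z)+r\,\Ebb\log f(Z)
  =\Ebb\log\frac{f(Z)^{r}}{P_{Z}(Z)}
  \leq\log\sum_{\zsf\in\supp Z}f(\zsf)^{r}
  \leq r\log\|f\|_{r},
\]
and we divide by $r$.\hfill\qed

\section{Proof of the main theorem}
\label{s:main}
Let $(X,Y)$, $\Gsf$, $M$ and the exponents be as in
Theorem~\ref{p:main}. Write $N:=\|M\|_{p,q}$, which is positive since
$\Gsf$ has an edge. We show that
\begin{align}
  \label{eq:upper}
  \Scal(X,Y)(\alpha,\beta)&\leq\log N,\\
  \label{eq:lower}
  \Scal(X,Y)(\alpha,\beta)&\geq\log N.
\end{align}

\paragraph{Proof of inequality~\eqref{eq:upper}.}
Let $(U,V)$ be any random edge. The vectors $\phi:=P_{U}^{1/p}$ and
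$\psi:=P_{V}^{1/q}$ satisfy $\|\phi\|_{p}=\|\psi\|_{q}=1$. Apply
Lemma~\ref{p:gibbs} with $r=1$ to the variable $UV$ and the function
$(\xsf,\ysf)\mapsto\phi(\xsf)\psi(\ysf)$ on $\Esf$:
\[
  F(U,V)
  =H(UV)+\Ebb\log\bigl(\phi(U)\psi(V)\bigr)
  \leq\log(\phi M\psi)
  \leq\log N.
\]
Each conditional pair $(X,Y|\wsf)$ in~\eqref{eq:shape} is a random
edge, so~\eqref{eq:upper} follows.

\paragraph{Proof of inequality~\eqref{eq:lower}.}
By compactness there are $\phi,\psi$ with
$\|\phi\|_{p}=\|\psi\|_{q}=1$ and $|\phi M\psi|=N$. Passing to absolute
values preserves the norms and does not decrease $|\phi M\psi|$, so we
may assume $\phi,\psi\geq0$. Let $(U,V)$ be the random edge that takes
the value $(\xsf,\ysf)\in\Esf$ with probability
$\phi(\xsf)\psi(\ysf)/N$. Then $\phi$ is positive on $\supp U$, $\psi$
is positive on $\supp V$, and
\[
  H(UV)
  =\log N-\Ebb\log\phi(U)-\Ebb\log\psi(V)
  \geq\log N+\tfrac1p H(U)+\tfrac1q H(V)
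\]
by Lemma~\ref{p:gibbs} with $r=p$ and with $r=q$. That is,
$F(U,V)\geq\log N$.

Let $W$ be uniform on $\aut(\Gsf)$ and independent of $(U,V)$. The
distribution of the edge $\bigl(W(U),W(V)\bigr)$ is invariant under
$\aut(\Gsf)$, so by homogeneity it is uniform on $\Esf$. Hence
$\bigl(W(U),W(V),W\bigr)$ is an extension of $(X,Y)$. Given $W=\sigma$,
its first two entries are distributed as
$\bigl(\sigma(U),\sigma(V)\bigr)$. Since $\sigma$ only relabels the two
alphabets,
\[
  F(X,Y|\sigma)=F(U,V)\geq\log N
  \qquad\text{for every }\sigma\in\aut(\Gsf).
\]
Now~\eqref{eq:shape} gives~\eqref{eq:lower}, and Theorem~\ref{p:main}
is proved.\hfill\qed

\section{Further properties of the shape}
\label{s:further}
We state three complements and prove them in Section~\ref{s:proofs}.

\subsection{Longer tuples}
Call a nonempty set $\Esf\subset\prod_{i\in[n]}\Xsf_{i}$
\emph{homogeneous} if the group $\aut(\Esf)$ acts transitively on it,
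where $\aut(\Esf)$ consists of the tuples of permutations of the finite
sets $\Xsf_{i}$ that preserve $\Esf$.

\begin{proposition}\label{p:tuples}
  Let $(X_{i}:i\in[n])$ be uniformly distributed on a homogeneous set
  $\Esf$, and let $X_{[n]}$ be the joint variable. For all
  $p_{0},\dots,p_{n-1}\in[1,\infty]$,
  \[
    \sup_{W}\Bigl\{H(X_{[n]}|W)-\sum_{i}\tfrac1{p_{i}}H(X_{i}|W)\Bigr\}
    =
    \log\max_{\|\phi_{i}\|_{p_{i}}=1}
    \Bigl|\sum_{\xsf\in\Esf}\prod_{i}\phi_{i}(\xsf_{i})\Bigr|.
  \]
\end{proposition}

In~\cite[Section~5]{Mat26} the extension to tuples is left open for
exponents with $1<\sum_{i}1/p_{i}<n-1$. The shape of a tuple is not
defined explicitly there. If it is taken to be the left-hand side
above, in analogy with~\eqref{eq:shape}, then the proposition settles
the question.

\subsection{Biregular graphs}
Our proof of~\eqref{eq:upper} is valid for any distribution on the
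edges of any bipartite graph. Inequality~\eqref{eq:lower}, however, can
fail even for the uniform distribution on a biregular graph. Thus the
word ``biregular'' in the abstract of~\cite{Mat26} should be read as
``homogeneous'', as in the theorem stated there.

\begin{proposition}\label{p:biregular}
  Let $(X,Y)$ be uniform on the edges of the disjoint union of a
  $4$-cycle and a $6$-cycle, and let $M$ be the incidence form of this
  $2$-regular bipartite graph. Then
  \[
    \Scal(X,Y)(\tfrac13,\tfrac13)<\tfrac23\log2\leq\log\|M\|_{3/2,3/2}.
  \]
\end{proposition}

\subsection{Composition inequality}
The next inequality is derived from Theorem~\ref{p:main}
in~\cite[Section~6]{Mat26}, where it is asked whether it has a proof
that avoids the theorem. We give such a proof.

\begin{proposition}[Matveev]\label{p:comp}
  For every triple $(X,Y,Z)$ and all $\alpha,\beta,\gamma\in[0,1]$,
  \[
    \Scal(X,Z)(\alpha,\gamma)+H(Y|XZ)
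    \leq
    \Scal(X,Y)(\alpha,\beta)+\Scal(Y,Z)(1-\beta,\gamma).
  \]
\end{proposition}

\subsection{Proofs}
\label{s:proofs}
\paragraph{Proof of Proposition~\ref{p:tuples}.}
Let $N>0$ be the maximum on the right-hand side. For a random element
$U=(U_{i})$ of $\Esf$ put $F(U):=H(U)-\sum_{i}H(U_{i})/p_{i}$. With the
unit vectors $\phi_{i}:=P_{U_{i}}^{1/p_{i}}$, Lemma~\ref{p:gibbs} gives
\[
  F(U)=H(U)+\Ebb\log\prod_{i}\phi_{i}(U_{i})\leq\log N.
\]
Applying this to $(X_{[n]}|\wsf)$ and averaging over $\wsf$ bounds the
supremum by $\log N$.

Conversely, take non-negative unit maximizers $\phi_{i}$, and let $U$
have the distribution $\prod_{i}\phi_{i}(\xsf_{i})/N$ on $\Esf$. By
Lemma~\ref{p:gibbs},
\[
  F(U)=\log N-\sum_{i}
  \Bigl(\tfrac1{p_{i}}H(U_{i})+\Ebb\log\phi_{i}(U_{i})\Bigr)\geq\log N.
\]
If $W$ is uniform on $\aut(\Esf)$ and independent of $U$, then $W(U)$
is uniform on $\Esf$. Given $W=\sigma$, it is a coordinate-wise
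relabeling of $U$. So this extension has the value $F(U)\geq\log N$.
\hfill\qed

\paragraph{Proof of Proposition~\ref{p:biregular}.}
Testing $M$ on the indicators of the two parts of the $4$-cycle gives
$\|M\|_{3/2,3/2}\geq4/2^{4/3}=2^{2/3}$.

For any pair, the set of triples $\bigl(H(X|W),H(Y|W),I(X:Y|W)\bigr)$
over all extensions is compact~\cite[Proposition~3.2.A]{MR26}. Hence
some $W$ attains the supremum defining the shape, and for this $W$
\[
  3\,\Scal(X,Y)(\tfrac13,\tfrac13)
  =H(X|YW)+H(Y|XW)-I(X:Y|W)\leq2\log2,
\]
because all degrees equal $2$. Suppose that equality holds. Then, given
any $\wsf\in\supp W$, the variables $X$ and $Y$ are independent, and
both edges at each vertex of positive probability have positive
probability. Choose $\wsf$ under which some edge of the $6$-cycle has
positive probability. Then so do all six of its vertices. By
independence they span nine edges, a contradiction.\hfill\qed

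\paragraph{Proof of Proposition~\ref{p:comp}.}
Given an extension $(X,Z,W)$, realize $W$ jointly with $(X,Y,Z)$ so
that $W$ and $Y$ are conditionally independent given $XZ$. (This
standard coupling is also used in~\cite{Mat26}, for the link
inequality.) By the chain rule and submodularity,
\[
  H(XZ|W)+H(Y|XZ)=H(XYZ|W)\leq H(XY|W)+H(YZ|W)-H(Y|W).
\]
Subtract $(1-\alpha)H(X|W)+(1-\gamma)H(Z|W)$ from both ends, and split
$H(Y|W)$ as $(1-\beta)H(Y|W)+\beta H(Y|W)$. By~\eqref{eq:shape}, the
right-hand side is then at most
$\Scal(X,Y)(\alpha,\beta)+\Scal(Y,Z)(1-\beta,\gamma)$, while the
supremum of the left-hand side over $W$ is
$\Scal(X,Z)(\alpha,\gamma)+H(Y|XZ)$.\hfill\qed

\end{document}
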